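# RECURRENT NEURAL NETWORKS SEE ONLY THE LEADING FORMS OF A SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent neural networks (RNN) are known to approximate optimal filters over an infinite horizon under stability or stationarity assumptions (Xu et al. (2019), Bishop & Bonilla (2023)). Xu et al. also train a network on a random walk observed through a cubic sensor, a model that these theorems do not cover. We ask for which polynomial sensors *one finite RNN can follow the optimal filter of a random walk forever*. We give an exact answer for all sensors that satisfy an observability condition and for all the usual activation functions. We show that (informal)

$$\inf_{\rm RNN}\ \limsup_{k\to\infty}\big\|\hat x_k-\mathbb E[x_k|Y_k]\big\|^2=\frac12\int\operatorname{tr}\Big(\sqrt{I+4\Sigma_*(\theta)}-\sqrt{I+4\Sigma(\theta)}\Big)\,d\theta,$$

where $\Sigma(\theta)$ is the inverse Fisher information of the sensor at infinity in direction $\theta$, and $\Sigma_*(\theta)$ is the same quantity for its *leading forms*. This gap can be zero, positive or infinite. For the cubic sensor it is zero, although every contractive network has diverging error. For the sensor $(a,b)\mapsto(a^5,b^3+a^4)$, the error of the optimal filter tends to zero and the error of *every* RNN tends to infinity.

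## 1 INTRODUCTION

A filter is meant to run indefinitely, and many signals eventually leave every bounded set. An RNN has finitely many weights, and its neurons become affine at large arguments. It is therefore unclear whether an RNN can keep decoding a nonlinear sensor as the signal wanders away. We study this question for the system

$$\begin{cases}x_k=x_{k-1}+w_{k-1},\\ y_k=h(x_k)+v_k,\end{cases}\tag{1}$$

where $h:\mathbb R^n\to\mathbb R^m$ is polynomial, $x_0$ is Gaussian, $w_k\sim\mathcal N(0,I_n)$, $v_k\sim\mathcal N(0,I_m)$, and all these variables are independent. Other nondegenerate noise covariances reduce to this case by linear changes of coordinates. We write $Y_k=\{y_1,\dots,y_k\}$.

Lo (1994) approximated optimal filters by RNN on a finite horizon. Xu et al. (2019) treated an infinite horizon for finite dimensional filters whose statistics are uniformly square integrable and evolve by a contraction; see also Chen et al. (2023). Bishop & Bonilla (2023) and Bishop (2022) need contraction only on average, but assume stationary or asymptotically stationary inputs. These hypotheses exclude (1). Yet the last experiment of Xu et al. is an instance of (1) with a cubic sensor, whose continuous-time version has no finite dimensional filter (Hazewinkel et al. (1983)). In another direction, RNN can execute algorithms (Siegelmann & Sontag (1995)), and Abadie et al. (2026) show that a fixed ReLU RNN approximates a continuous function of one input increasingly well as it runs longer. A filter cannot wait, because its answer is due in the step in which the observation arrives. To our knowledge, neither a positive nor a negative infinite-horizon result was available for (1) with a nonlinear sensor.

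Our **contributions** are as follows.

- We show that a finite ReLU RNN approximates the optimal filter of the cubic sensor to any asymptotic accuracy. No argument that produces a contractive network can prove this, since such networks have error at least of order $\sqrt{k/\log k}$.
- We compute the best asymptotic error of RNN for every observable polynomial sensor. The lower bound allows arbitrary width, depth and mixtures of the usual activations. ReLU networks approach it.
- We deduce a necessary and sufficient algebraic condition for universality, and give two dimensional systems for which it fails.

## 2 PRELIMINARY: A POLYNOMIAL SENSOR AT INFINITY

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|=\|\cdot\|_2$. The measure $d\theta$ is the uniform probability on the unit sphere. The notation $x\to\infty\theta$ means that $|x|\to\infty$ and $x/|x|\to\theta$. Note that $x_k$ has the law of $x_0+\sqrt k\,w_0$, which tends to $\infty\theta$ with $\theta$ uniform.

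**Definition 1** (Leading Sensor). *Choose orthonormal coordinates on $\mathbb R^m$ in which each space $\{c:\deg(c\cdot h)\le j\}$, $j\ge1$, is a coordinate subspace. Let $d_i=\max(1,\deg h_i)$, and let $p_i$ be the homogeneous part of $h_i$ of degree $d_i$. The leading sensor is $h_*=(p_1,\dots,p_m)$. We call $h$ regular if $Dh_*$ has rank $n$ at some point, and hence at almost every $\theta$.*

For each $j\ge2$, the forms $p_i$ with $d_i=j$ are linearly independent. Let $E(\theta)$ consist of the rows of $Dh_*(\theta)$ with $d_i\ge2$, and let $H$ consist of the remaining, constant rows. The superscript "lin" refers to the latter rows. With $\Delta_t=\operatorname{diag}(t^{d_i-1})$,

$$Dh(t\theta)=\Delta_t\big(Dh_*(\theta)+O(1/t)\big).\tag{2}$$

For regular $h$ and almost every $\theta$, define

$$\Sigma(\theta)=\lim_{t\to\infty}(Dh^TDh)^{-1}(t\theta),\qquad \Sigma_*(\theta)=\lim_{t\to\infty}(Dh_*^TDh_*)^{-1}(t\theta).\tag{3}$$

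The limits exist because these matrices are rational in $t$ and, by (2), bounded for large $t$. If the columns of $V$ form a basis of $\ker E(\theta)$, then $\Sigma_*=V(V^TH^THV)^{-1}V^T$, read as $0$ when the kernel is trivial. Thus $I-\Sigma_*H^TH$ vanishes on $\ker E$. With $E^+$ the pseudoinverse, put

$$K(\theta)=\big[(I-\Sigma_*H^TH)E^+,\ K^{\rm lin}\big],\qquad K^{\rm lin}=\Sigma_*H^T.$$

Then

$$K\,Dh_*=I,\qquad K^{\rm lin}(K^{\rm lin})^T=\Sigma_*.\tag{4}$$

We also need some standard facts about the Kalman filter. For $\Sigma\succcurlyeq0$, put $P=\frac12(\sqrt{I+4\Sigma}-I)$ and $\rho(\Sigma)=\operatorname{tr}P$. Throughout, $\xi_l$ is a standard Gaussian random walk with $\xi_0=0$.

**Lemma 1.** *Let $\zeta_l$ be $\xi_l$ plus independent $\mathcal N(0,\Sigma)$ noise.*

*(a) The minimum mean square error (MMSE) of $\xi_L$ given $\zeta_1,\dots,\zeta_L$ is $\rho_L(\Sigma)=\sum_\mu P_L(\mu)$. The sum is over the eigenvalues of $\Sigma$, with $P_L(0)=0$ and*

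$$P_L(\mu)=\max_{\alpha\ne0,\ \alpha_0=0}\ \frac{\alpha_L^2}{\sum_{l=1}^L[(\alpha_l-\alpha_{l-1})^2+\alpha_l^2/\mu]}.$$

*Moreover, $\rho_L\uparrow\rho$.*

*(b) Let $F=P(I+P)^{-1}$, $G_l=(I-F)F^l$ for $0\le l<L$, and $G_L=F^L$. Then $|G_l|\le1$ and $\sum_lG_l=I$. The mean square error $\rho^L(\Sigma)$ of $\sum_lG_l\zeta_{k-l}$ as an estimate of $\xi_k$ tends to $\rho(\Sigma)$ as $L\to\infty$, uniformly for bounded $\Sigma$.*

*Proof.* See Appendix A.1. □

## 3 ARCHITECTURE OF THE RNN FILTERS

**Definition 2** (RNN). *An RNN consists of an initial state $s_0$ and finite feedforward networks $\Phi,\Gamma$, with*

$$s_k=\Phi(s_{k-1},y_k),\qquad \hat x_k=\Gamma(s_k).$$

*Each neuron may use any continuous activation that has an affine asymptote at $+\infty$ and one at $-\infty$.*

This includes the prediction, update and estimation networks of Xu et al., with any mixture of ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, sigmoid and tanh units. For feedforward approximation on unbounded domains with such activations, see van Nuland (2023). Each activation splits as

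$$\sigma=\sigma_0+\sigma_1,\tag{5}$$

where $\sigma_0$ is linear on each half-line and $\sigma_1$ is continuous with finite limits at $\pm\infty$.

The network behind our positive results uses only ReLU and has three parts. A *slow network* occasionally samples an observation and spends many steps computing a reference point and a gain. A *tracking network* applies that gain to the incoming observations in real time. It has no product units, so it multiplies by climbing two staircases of different heights together. An *estimation network* adds the result to the reference point. The construction is in Appendices A.3–A.5.

## 4 THE LEADING FORMS DECIDE WHETHER RNN IS UNIVERSAL

The cubic sensor experiment raises two questions.

1. Can a finite network remain accurate on this model forever?
2. For which other sensors is this possible, and how much accuracy is lost when it is not?

### 4.1 RNN CAN FILTER THE CUBIC SENSOR, BUT NOT IF IT FORGETS EXPONENTIALLY

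Say that an RNN *forgets exponentially* if there are $C$ and $r<1$ such that any two state trajectories driven by the same inputs satisfy $|s_l-s_l'|\le Cr^l|s_0-s_0'|$. Contractive networks and finite-window networks have this property.

**Theorem 1.** *Let $n=m=1$ and let $h$ be a nonzero multiple of $x^3$.*

*(a) For every $\epsilon>0$, some ReLU RNN satisfies $\limsup_k\|\hat x_k-\mathbb E[x_k|Y_k]\|<\epsilon$.*

*(b) Every RNN that forgets exponentially satisfies $\|\hat x_k-\mathbb E[x_k|Y_k]\|\ge c\sqrt{k/\log k}$ for some $c>0$ and all large $k$.*

*Proof.* Part (a) is a case of Corollary 1 below. The MMSE is bounded, as a cube root of $y_k$ shows, so for (b) it suffices to bound $\|\hat x_k-x_k\|$ from below.

By telescoping, a sequence that violates the state recursion by at most $\delta_j$ at step $j$ stays within $C\sum_{j\le l}r^{l-j}\delta_j$ of the true trajectory with the same initial state. Applying this to the constant sequence $s_0$ gives $\|s_k\|=O(k^{3/2})$. Take $L=\lceil C'\log k\rceil$ with $C'$ large. Resetting the state to $0$ at time $k-L$ then changes $\hat x_k$ by $O(1)$ in $L^2$. Denote the resulting output by $\Psi(Y)$, where $Y$ consists of the last $L$ observations.

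By (5), $\Phi$ and $\Gamma$ are at bounded distance from positively homogeneous Lipschitz maps. Multiplying a trajectory and its inputs by $\nu\in[1,8]$ therefore creates bounded defects. Hence, uniformly in $L$ and $Y$,

$$\Psi(\nu Y)=\nu\Psi(Y)+O(1).$$

Let $X,V$ be the last $L$ states and observation noises, and put $e(X,V)=\Psi(Y)-x_k$. For $\lambda=1+c_0/\sqrt L$,

$$e(\lambda X,\lambda^3V)=\lambda^3e(X,V)+(\lambda^3-\lambda)x_k+O(1).\tag{6}$$

The relative entropy between the Gaussian vectors $(X,V)$ and $(\lambda X,\lambda^3V)$ is $O(L(\lambda-1)^2)=O(c_0^2)$. Fix $c_0$ so that their total variation distance is at most $1/4$. Put $e_k=\|e(X,V)\|$. For small $c_1$, the events

$$|e(X,V)|\le2e_k,\qquad |e(\lambda X,\lambda^3V)|\le2e_k,\qquad |x_k|\ge c_1\sqrt k$$

have probabilities at least $3/4$, $1/2$ and $7/8$, so they intersect. Then (6) gives $e_k\ge c\sqrt{k/L}-O(1)$. □

The constant estimate $0$ has error of order $\sqrt k$. A network that forgets exponentially therefore does little better than ignoring its input.

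### 4.2 THE EXACT GAP BETWEEN RNN AND THE OPTIMAL FILTER

For general sensors we make one assumption, which says that the sensor determines the state up to a controlled error.

**Assumption 1.** *There is $C_0$ such that $|x-x'|\le C_0(1+|h(x)-h(x')|)$ for all $x,x'$.*

Every scalar polynomial of odd degree satisfies it. The main theorem rests on three lemmas.

**Lemma 2.** *Under Assumption 1, $\|x_k-\mathbb E[x_k|Y_k]\|^2$ is bounded. If $h$ is regular, it converges to $\int\rho(\Sigma)\,d\theta$.*

*Proof.* See Appendix A.2. □

**Lemma 3.** *If $h$ is regular, every RNN satisfies $\liminf_k\|\hat x_k-x_k\|^2\ge\int\rho(\Sigma_*)\,d\theta$. Otherwise every RNN satisfies $\|\hat x_k-x_k\|\to\infty$.*

*Proof.* Fix $L$ and unroll $L$ steps into a feedforward network $\Psi$. Put

$$Y^x=(h(x+\xi_l)+v_l)_{l=1}^L,\qquad R(x)=\inf_s\|\Psi(s,Y^x)-x-\xi_L\|^2.$$

Conditioning at time $k-L$ gives $\|\hat x_k-x_k\|^2\ge\mathbb ER(x_{k-L})$. We show that, as $x\to\infty\theta$, the network has access only to

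$$Z=\big(E(\theta)\xi_l,\ H\xi_l+v_l^{\rm lin}\big)_{l=1}^L.$$

Call the value of $\sigma_1$ at a neuron its *remainder*. By (5), each preactivation and each output coordinate is a continuous piecewise affine function of $s$, $Y^x$ and the remainders of earlier neurons. It is therefore a finite maximum of finite minima of affine functions of these variables (Ovchinnikov (2002)).

Let $\lambda(Y^x)$ be the observation part of one such affine function. If it involves only rows with $d_i=1$, it is a deterministic number plus a fixed linear function of $Z$. Otherwise let $d\ge2$ be the largest degree involved. Then

$$\lambda(Y^x)=c(x)+|x|^{d-1}\Big(\sum_l\nabla q_l(\theta)\cdot\xi_l+o(1)\Big),\tag{7}$$

where $c(x)$ is deterministic and the $q_l$ are linear combinations of the $p_i$ of degree $d$. By linear independence, the $q_l$ are not all zero. Only finitely many $\lambda$ occur. Hence, for almost every $\theta$, every sum in (7) is a nondegenerate Gaussian variable and a function of $Z$.

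Fix such a $\theta$, a sequence $x^j\to\infty\theta$, and arbitrary states $s^j$. We claim that, along a subsequence, all preactivations and all coordinates of $\Psi(s^j,Y^{x^j})-x^j$ converge almost surely in $[-\infty,\infty]$ to functions of $Z$. Argue by induction through the network. The earlier remainders converge to finite functions of $Z$. So each affine piece has one of the forms

$$c_j+g(Z)+o(1),\qquad |x^j|^{d-1}\big(c_j+g(Z)+o(1)\big),$$

where $c_j$ is deterministic and, in the second form, $g(Z)$ has no atoms. Pass to a subsequence on which $c_j\to c\in[-\infty,\infty]$. The first form tends to $c+g(Z)$. The second tends to $\pm\infty$ according to the sign of $c+g(Z)$, which is almost surely nonzero. Maxima and minima are continuous on the extended line, so the claim follows.

By Fatou's lemma, $\liminf_{x\to\infty\theta}R(x)$ is at least the MMSE of $\xi_L$ given $Z$. If $h$ is regular, then $KZ_l=\xi_l+K^{\rm lin}v_l^{\rm lin}$ is the least squares estimate of $\xi_l$ subject to the known value of $E\xi_l$, and is sufficient for $\xi_l$. By (4), this MMSE is $\rho_L(\Sigma_*(\theta))$. If $h$ is not regular, take a unit vector $e\in\ker Dh_*(\theta)$. Then $e\cdot\xi_L$ is independent of $Z$, so the MMSE is at least $L$. Apply Fatou's lemma to $\mathbb ER(x_{k-L})$ and let $L\to\infty$. □

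**Lemma 4.** *Let $h$ be regular and satisfy Assumption 1. For every $\epsilon>0$, some ReLU RNN satisfies $\limsup_k\|\hat x_k-x_k\|^2\le\int\rho(\Sigma_*)\,d\theta+\epsilon$.*

*Proof.* See Appendices A.3–A.5. □

We can now state the main result. Define

$$\operatorname{gap}(h)=\inf_{\rm RNN}\ \limsup_{k\to\infty}\|\hat x_k-\mathbb E[x_k|Y_k]\|^2.$$

**Theorem 2.** *Suppose that Assumption 1 holds. If $h$ is not regular, then $\|\hat x_k-\mathbb E[x_k|Y_k]\|\to\infty$ for every RNN. If $h$ is regular, then*

$$\operatorname{gap}(h)=\int\big[\rho(\Sigma_*(\theta))-\rho(\Sigma(\theta))\big]\,d\theta\in[0,\infty],\tag{8}$$

*and the infimum may be restricted to ReLU networks. In particular, $\operatorname{gap}(h)=0$ if and only if $h$ is regular and $\Sigma_*=\Sigma$ almost everywhere.*

*Proof.* Orthogonality gives

$$\|\hat x_k-\mathbb E[x_k|Y_k]\|^2=\|\hat x_k-x_k\|^2-\|x_k-\mathbb E[x_k|Y_k]\|^2.$$

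Lemmas 2–4 then yield the divergence statement and (8). By (2) and (4), $Dh(t\theta)$ has a left inverse $B_t=(I+O(1/t))K\Delta_t^{-1}$. The Gauss–Markov theorem gives $(Dh^TDh)^{-1}(t\theta)\preccurlyeq B_tB_t^T$, and hence $\Sigma\preccurlyeq\Sigma_*$. Since $\rho$ is strictly increasing in this order, the last assertion follows. □

**Corollary 1.** *Suppose that Assumption 1 holds and $m=n$. Then $\operatorname{gap}(h)=0$ if $\det Dh_*\not\equiv0$, and $\operatorname{gap}(h)=\infty$ otherwise.*

*Proof.* In the regular case, $Dh(t\theta)^{-1}=(Dh_*(\theta)+O(1/t))^{-1}\Delta_t^{-1}$ has the same limit as $Dh_*(t\theta)^{-1}$. □

Theorem 2 shows that changing one exponent can decide whether RNN works at all. With $x=(a,b)$, we have the following examples, verified in Appendix A.6.

| Sensor $h$ | Leading sensor $h_*$ | Limit of the MMSE | Infimum of the asymptotic mean square error of RNN |
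|---|---|---|---|
| $(a^5,\ b^3+a^2)$ | $(a^5,b^3)$ | $0$ | $0$ |
| $(a^5,\ b^3+a^4)$ | $(a^5,a^4)$ | $0$ | $\infty$ |
| $(a^3,\ b+a^2,\ b)$ | $(a^3,a^2,b)$ | $(\sqrt3-1)/2$ | $(\sqrt5-1)/2$ |

In the last row, the optimal filter subtracts $a^2$ from the second channel and obtains two measurements of $b$. An RNN cannot perform this cancellation in a bounded number of steps, so it is left with one.

## 5 CONCLUSION

We have determined how closely an RNN can follow the optimal filter of a random walk with an observable polynomial sensor. Asymptotically, the best networks use all the information in the leading forms of the sensor, and no network uses more. Our construction assumes exact real arithmetic, and we make no claim that training finds it. It remains open whether products of neurons close the gap for every sensor, and what replaces the leading forms for explosive signals.

## A APPENDIX

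Besides quantifier elimination and semialgebraic choice (Bochnak et al. (1998)), we use two known facts.

**Puiseux's theorem with parameters** (Pawłucki (1984)). Let $f$ be a bounded semialgebraic function on an open cone with a ball removed. For almost every direction $\theta$ in the cone, there is an integer $p\ge1$ such that $(\theta',s)\mapsto f(\theta'/s^p)$, $s>0$, extends analytically to a neighborhood of $(\theta,0)$. Consequently, as $x\to\infty\theta$, $f$ has a limit and $D^if=O(|x|^{-i})$ for all $i$.

**Remez's inequality** (Brudnyi & Ganzburg (1973)). If a polynomial of degree at most $d$ has a coefficient of modulus at least $1$, then the part of the unit cube on which its modulus is at most $\delta$ has measure at most $C\delta^{1/d}$. Here $C$ depends only on $d$ and the dimension.

### A.1 PROOF OF LEMMA 1

Diagonalize $\Sigma$. In (a), the denominator is the quadratic form of the posterior precision matrix, so the maximum is the last diagonal entry of its inverse. The Kalman recursion

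$$P_L=\frac{\mu(P_{L-1}+1)}{\mu+P_{L-1}+1},\qquad P_0=0,$$

increases to the nonnegative root of $P^2+P=\mu$. In (b), the scalar mean square error is $\sum_{l=1}^LF^{2l}+\mu\sum_{l=0}^LG_l^2$. It converges to $[F^2+\mu(1-F)^2]/(1-F^2)=P$, uniformly for bounded $\mu$. □

### A.2 PROOF OF LEMMA 2

Assumption 1 makes $h$ proper. Choose a semialgebraic $\psi$ such that $\psi(y)$ minimizes $|y-h(\cdot)|$. Then

$$|h(\psi(h(x)+v))-h(x)|\le2|v|,\qquad |\psi(h(x)+v)-x|\le C_0(1+2|v|).\tag{9}$$

This bounds the MMSE. Now let $h$ be regular, and put $S=(Dh^TDh)^{-1}$ and $W=S\,Dh^T$, so that $WW^T=S$. By (2) and Puiseux's theorem, for almost every $\theta$ we have $S\to\Sigma(\theta)$, $DS\to0$ and $W\to W_\theta$ as $x\to\infty\theta$.

**Step 1: for each $v$ and almost every $\theta$, $\psi(h(x)+v)-x\to W_\theta v$.** Put $\Theta(x)=\psi(h(x)+v)$ and $\partial f=f\circ\Theta-f$. The maps $u=\partial\,\mathrm{id}$ and $g=\partial h$ are bounded and semialgebraic. Fix a direction in which Puiseux's theorem applies to both.

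Say that $f$ has order $-j$ if $D^if=O(|x|^{-j-i})$ for all $i\ge0$. Since $\partial f=\int_0^1Df(x+su)u\,ds$, the operator $\partial$ lowers the order by one. Thus $\partial^j\mathrm{id}$ and $\partial^jh$ are $O(|x|^{1-j})$ for $j\ge1$. With $d=\max_id_i$, define

$$\gamma(s)=\sum_{j=0}^d\binom sj\,\partial^j\mathrm{id}(x).$$

Then $\gamma(j)=\Theta^j(x)$ for $j=0,\dots,d$, and $\gamma'(0)=u+o(1)$. On $[0,d]$ we have $\gamma^{(i)}=O(|x|^{1-i})$, so the chain rule gives $(h\circ\gamma)^{(d+1)}=O(1/|x|)$. The polynomial interpolating $h\circ\gamma$ at $0,\dots,d$ is $\sum_{j=0}^d\binom sj\partial^jh(x)$, whose derivative at $0$ is $g+o(1)$. The interpolation error formula therefore gives $Dh(x)\gamma'(0)=g+o(1)$. Multiplying by $W(x)$ yields $u=W_\theta g+o(1)$. Finally, the first order condition for $\psi$ gives $W(\Theta(x))(v-g)=0$. Hence $u\to W_\theta v$.

**Step 2: upper bound.** Step 1 and (9) imply $|W_\theta|\le2C_0$, so $\Sigma$ is essentially bounded. Consider the estimate $\sum_lG_l\psi(y_{k-l})$, with the weights of Lemma 1(b) evaluated at $S(\psi(y_k))$, and with $S=0$ where it is undefined. By (9), its error is dominated by a constant times one plus the sum of the noise magnitudes in the window. Step 1, Fubini's theorem and dominated convergence show that its mean square error tends to $\int\rho^L(\Sigma)\,d\theta$. Let $L\to\infty$.

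**Step 3: lower bound.** Reveal $x_{k-L}=x$ to the estimator, which then has to estimate $\xi_L$ from $Y^x$. We use the vector field form of the van Trees argument (Gill & Levit (1995)). Let $e$ be a unit eigenvector of $\Sigma(\theta)$ with eigenvalue $\mu>0$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Define $X_0=0$ and

$$X_l(\xi)=\chi\big(\xi/\sqrt{|x|}\big)\,\frac{\alpha_l}{\mu}\,S(x+\xi_l)e,\qquad 1\le l\le L.$$

If $q$ is the joint density of $(\xi,Y^x)$, then

$$\mathcal D:=\frac{\operatorname{div}_\xi(qX)}q=\operatorname{div}X-\sum_l(X_l-X_{l-1})\cdot(\xi_l-\xi_{l-1})+\sum_lv_l\cdot Dh(x+\xi_l)X_l.$$

For any square integrable estimator $\hat\xi$, integration by parts gives $\mathbb E[e\cdot(\hat\xi-\xi_L)\,\mathcal D]=\mathbb E[e\cdot X_L]$. This tends to $\alpha_L$ as $x\to\infty\theta$. Since $|Dh\,Se|^2=e^TSe\to\mu$,

$$\mathbb E\mathcal D^2\to\sum_l\big[(\alpha_l-\alpha_{l-1})^2+\alpha_l^2/\mu\big].$$

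Apply the Cauchy–Schwarz inequality, maximize over $\alpha$, and sum over an eigenbasis. The conditional MMSE then has lower limit at least $\rho_L(\Sigma(\theta))$. Fatou's lemma and $L\to\infty$ finish the proof. □

### A.3 MULTIPLYING A STREAM BY A STORED NUMBER

Write $[u]_0^B=\min(\max(u,0),B)$, and let $\operatorname{clip}(u;R)$ be the coordinatewise projection onto $[-R,R]$. These maps, as well as minima, maxima and medians, are ReLU networks in all their arguments.

Our multiplier works like a digital differential analyzer. A continuous staircase has ramps on which rounding is inexact, and these errors must not accumulate. We remove them by taking the median of three shifted copies, an idea used for feedforward networks by Lu et al. (2021).

For $A>0$, $0\le B\le A$ and $i\in\mathbb Z/3$, define

$$Q_i(p;A,B)=\nu B+3[p-(\nu+1)A]_0^B\quad\text{if }\nu\equiv i\ (\mathrm{mod}\ 3)\text{ and }(\nu+1)A\le p\le(\nu+4)A.$$

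The definition gives

$$\begin{aligned}&|Q_i(p;A,B)-pB/A|\le4B,\\ &Q_i(p+\nu A;A,B)=\nu B+Q_{i-\nu}(p;A,B)\quad(\nu\in\mathbb Z),\\ &Q_i(p;A,B)=\nu B\quad\text{if }\nu\equiv i\text{ and }|p-\nu A|\le A.\end{aligned}\tag{10}$$

The *state* $\mathcal Q(p;A,B)$ consists of $p,A,B$ and the six numbers $a_i=Q_i(p;A,A)$ and $q_i=Q_i(p;A,B)$. Its *reading* is $q_0$.

**Lemma 5.** *For each integer $J\ge1$, fixed ReLU networks perform the following operations exactly, for all $p,u$ and all admissible $A,B$:*

- *start: $(A,B)\mapsto\mathcal Q(0;A,B)$;*
- *move: $(\mathcal Q(p;A,B),u)\mapsto\mathcal Q(p';A,B)$, where $p'=p+\operatorname{clip}(u-p;JA)$;*
- *zoom: $\mathcal Q(p;A,B)\mapsto\mathcal Q(p;A/2,B/2)$.*

*Proof.* On $|p|\le(J+1)A$, each $Q_i$ is a fixed multiple of $B$ plus a fixed finite sum of ramps. It is thus a ReLU network in $(p,A,B)$ there, which gives the start operation.

For any $p$, two consecutive integers $\nu$ satisfy $|p-\nu A|\le A$. For their residues $i$, (10) gives $a_i=\nu A$ and $q_i=\nu B$, and then

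$$Q_j(p';A,B)=q_i+Q_{j-i}(p'-a_i;A,B),$$
$$Q_j(p;A/2,B/2)=q_i+Q_{j-2i}(p-a_i;A/2,B/2).$$

The arguments on the right lie in the range just described. Evaluate the corresponding networks for all three residues $i$. At least two results are correct, so their median is correct. The new $a_j$ are obtained in the same way, with $B=A$. □

**Lemma 6.** *Let $u_0=0$, and suppose that $\|u_j-u_i\|_8\le\tau\sqrt{j-i}$ for a given $j$ and all $0\le i<j$. After a start, moves with inputs $u_1,\dots,u_j$, and $r$ zooms, the reading $q$ satisfies*

$$\Big\|q-\frac BAu_j\Big\|\le4\cdot2^{-r}B+2\,\frac BA\,\tau\Big(\frac{\tau}{JA}\Big)^3.$$

*Proof.* Let $p_i$ be the position after $i$ moves, and put $R=JA$. Suppose that $u_j>p_j$, and let $i<j$ be the last index with $u_i\le p_i$. Every later move equals $R$, so $u_j-p_j\le u_j-u_i-(j-i)R$. The case $u_j<p_j$ is symmetric. Using $(s-c)_+^2\le s^8/c^6$,

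$$\|u_j-p_j\|^2\le\sum_{l=1}^j\mathbb E\big(|u_j-u_{j-l}|-lR\big)_+^2\le\sum_{l\ge1}\frac{\tau^8l^4}{(lR)^6}\le\frac{2\tau^8}{R^6}.$$

Now use the first line of (10). □

### A.4 THE SLOW NETWORK

The idea of running an algorithm on real registers inside a ReLU RNN appears in Abadie et al. (2026). We need a version with growing ranges.

Fix an integer $a\ge1$ and put $\Lambda=2^{aN}$. A *program* has finitely many real registers. An instruction applies a ReLU network to the registers, $\Lambda$ and the current observation, and stores the result clipped to $[-\Lambda,\Lambda]$. The only control structure is "repeat $N$ times", which may be nested.

**Lemma 7.** *For every program and every integer $b$, a ReLU RNN executes the schedule "for $N=1,2,\dots$, run the program $N^b$ times", using one step for each instruction or loop test.*

*Proof.* Implement $N^b$ by nested loops. Give each instruction and test a gate $g_i$, equal to $\Lambda$ when it is current and $0$ otherwise. If $\Phi_i$ is its register update, set the registers to $\sum_i\operatorname{clip}(\Phi_i;g_i)$. Store a loop index $j\in\{1,\dots,N\}$ as $c=2^{aj}$. The exit test $e=(2c-\Lambda)_+$ equals $\Lambda$ if $j=N$ and $0$ otherwise. The two successors of the test receive $\min(g_i,e)$ and $\min(g_i,\Lambda-e)$. An ordinary instruction passes on its gate. The instruction that increments $N$, with gate $g$, adds $(2^a-1)g$ to $\Lambda$ and passes on $2^ag$. □

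**Lemma 8.** *Let $f:\mathbb R^m\to\mathbb R$ be semialgebraic. For every large $a$, there is a program of running time $O(N^2)$ with the following property. For large $N$ and all $y\in[-2^N,2^N]^m$ outside a set of measure $2^{-N}$, it returns $f(y)$ to within $2^{-N}$, together with an exact integer in $[f(y),f(y)+2]$.*

*Proof.* **Arithmetic.** A loop scales by $2^{\pm cN}$ for any fixed integer $c$. For $s\in[0,1]$, put $t_0=s$ and $t_{j+1}=\frac12\min(t_j,4^{-j}-t_j)$. Then $s^2=s-\sum_{j\ge1}t_j$ and $0\le t_j\le4^{-j}$ (Yarotsky (2017)). By scaling and polarization, any fixed polynomial can be evaluated to within $2^{-cN}$ on inputs of size $2^{cN}$ in $O(N)$ steps, provided $a$ is large.

**Margins.** The condition $f(y)\ge\tau$ is a Boolean combination of sign conditions on finitely many nonzero polynomials $P_i(y,\tau)$. Its truth value changes at $\tau=f(y)$, so $f(y)$ is a root of some $P_i(y,\cdot)$. Apply Remez's inequality, rescaled to the cube, to their leading coefficients in $\tau$. This gives $|f(y)|<2^{cN}-1$ outside a set of measure $2^{-N-1}$, for some integer $c$.

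Only finitely many $\tau$ make some $P_i(\cdot,\tau)$ vanish identically. By the Borel–Cantelli lemma, there is $\omega\in(0,1)$ such that the grid $\omega+2^{-N}\mathbb Z$ stays at distance at least $4^{-N}$ from these values for all large $N$. At each grid point, each $P_i(\cdot,\tau)$ then has a coefficient of modulus at least $2^{-O(N)}$. Remez's inequality and a union bound give $c'$ such that $|P_i(y,\tau)|\ge2^{-c'N}$ at all grid points with $|\tau|\le2^{cN}+1$, outside another set of measure $2^{-N-1}$.

**Bisection.** At such a point, evaluate $P_i$ to within half this margin, scale it up, and apply $[\cdot]_0^\Lambda$. This gives an exact sign gate in $\{0,\Lambda\}$. Minima, maxima and complements then give a gate $g$ for the condition $f(y)\ge\tau$. Start from $\tau=\omega-2^{cN}$. For $\delta=2^{cN},2^{cN-1},\dots,2^{-N}$, test $\tau+\delta$ and add $\operatorname{clip}(\delta;g)$ to $\tau$. The final $\tau$ approximates $f(y)$ as required. After the step $\delta=1$, the number $\tau-\omega+2$ is the required integer. □

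### A.5 PROOF OF LEMMA 4

We may assume $\int\rho(\Sigma_*)\,d\theta<\infty$.

**Step 1: a bound for the gain.** Where $E$ has maximal rank and $Dh_*$ has rank $n$, the gain $K$ is rational in $\theta$. Choose a polynomial $p$, nonzero almost everywhere on the sphere, such that both rank conditions hold and $pK$ is polynomial on $\{p\ne0\}$. For large $C$, the function $\kappa=C/p^2$ satisfies $\kappa\ge\max(1,|K|)$ and

$$\kappa(\theta')\le2\kappa(\theta),\quad |K(\theta')-K(\theta)|\le\kappa(\theta)|\theta'-\theta|\qquad\text{if }|\theta'-\theta|\le1/\kappa(\theta).\tag{11}$$

Remez's inequality in stereographic charts gives $\int\kappa^\eta\,d\theta<\infty$ for some rational $\eta\in(0,1]$. For $n=1$ these statements are trivial.

**Step 2: the network.** The constants $\kappa_0,L,\delta,J$ will be chosen at the end. A run of the slow program is called an *epoch*. It begins at a time $k_0$ by reading $y_{k_0}$. With $\psi$ as in A.2, put

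$$z=\psi(y_{k_0}),\quad t=|z|,\quad\theta=z/t,\quad K=K(\theta),\quad\kappa=\kappa(\theta),\quad u_l=y_l-h(z).$$

Let $G_l$ be the weights of Lemma 1(b) for $\Sigma_*(\theta)$. Let $M$ be an integer with

$$0\le M-|K^{\rm lin}|-\kappa^\eta\le2.$$

In particular $1\le M\le4\kappa$.

At its end $k_1$, the epoch loads a *tracking unit* with $z$, $h(z)$, $N^2$ and two groups of multipliers from Lemma 5. Each matrix entry $\beta$ below gets two multipliers, one for each of its positive and negative parts $\beta^\pm$.

- The *fine group* is used if $\kappa\le\kappa_0$. Its target is $\sum_lG_lK\Delta_t^{-1}u_{k-l}$. For an entry $\beta$ in column $i$ of $G_lK\Delta_t^{-1}$, take $A=\delta t^{d_i-1}$ and $B=\beta^\pm A/\kappa_0$. The multiplier moves at every step, with the $i$th coordinate of $u$ as input. Its reading is delayed by $l$ steps and scaled by $\kappa_0$.
- The *coarse group* is used if $\kappa>\kappa_0$. Divide the time after $k_1$ into blocks of length $M$, and let $U_j$ be the sum of $u_l$ over block $j$. The target is $K\Delta_t^{-1}U_j/M$. For an entry $\beta$ in column $i$ of $K\Delta_t^{-1}$, take $A=M\kappa t^{d_i-1}$ and $B=\beta^\pm\kappa t^{d_i-1}$. The multiplier moves at the end of block $j$, with the $i$th coordinate of $U_j$ as input. A copy of its state is zoomed $M-1$ times during the next block. At the end of that block its reading is published and held. The output is $0$ before the first publication.

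The unused group has $B=0$. Lemma 8 computes the required semialgebraic quantities, with default values where they are undefined, and the integer $M$. Its arithmetic routine gives the products with $M$, and $N^2$ is obtained by counting. Each computed $B$ is projected onto $[0,A]$.

To mark the blocks, a timer $c$ moves by $\pm2^N$ and reverses at $0$ and $2^NM$. Here $2^N$ and $2^NM$ are loaded exactly. The gate $(2^N-\min(c,2^NM-c))_+$ equals $2^N$ at block ends and $0$ otherwise. It reverses the timer and selects operations by clipping, as in Lemma 7. The selection is exact while the selected values are at most $2^N$ in modulus.

A unit warms up for one epoch after loading and supplies the output during the next. Two units suffice: at the end of each epoch, a gate of Lemma 7 copies the warming unit into the active one and reloads the former. Every epoch initializes its own data, so failures do not persist. If $o_k$ is the sum of the outputs of the two groups in the active unit, the estimate is

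$$\hat x_k=\operatorname{clip}\big(z+\operatorname{clip}(o_k;N^2);\,k\big),$$

where a separate register counts $k$. All parts are ReLU networks.

**Step 3: exceptional events.** Pad the program so that the length $T$ of the current epoch satisfies $N^2\le T=O(N^2)$. Epoch lengths are deterministic, consecutive lengths have ratio tending to $1$, and $k\asymp N^{b+3}$. Choose $b$ so that $N^4=o(k^{\eta/20})$. For the active unit and large $k$,

$$k-k_1\ge T/2+L,\qquad k-k_0\le4T.$$

Each of the following events has probability smaller than every power of $k$:

- the slow computation fails (the density of $y_{k_0}$ is at most $1$);
- $|v_{k_0}|>N$ or $|x_k-z|>N^2/2$;
- $|x_l|+|v_l|>k$ for some $l\le k$.

Since $|\hat x_k|\le\sqrt n\,k$, they contribute $o(1)$ to the mean square error. Outside them, the error is $O(N^2)$, and neither clipping in $\hat x_k$ increases it.

Put $\theta_0=x_{k_0}/|x_{k_0}|$. Its density is uniformly bounded and tends to $1$. Let $\mathcal G$ be the event, determined at time $k_0$, that the slow computation succeeds and

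$$|v_{k_0}|\le N,\qquad k^{2/5}\le|x_{k_0}|\le k,\qquad\kappa(\theta_0)\le k^{1/20}.$$

Then $\mathbb P(\mathcal G^c)=O(k^{-\eta/20})$, so $\mathcal G^c$ also contributes $o(1)$. On $\mathcal G$, (9) and (11) give

$$|z-x_{k_0}|=O(N),\qquad\kappa\le2\kappa(\theta_0),\qquad K=K(\theta_0)+o(1).\tag{12}$$

All multipliers then satisfy $B\le A$. In the fine group, $B\le\delta\le A$. In the coarse group, $|\beta|\le|K^{\rm lin}|\le M$ for linear columns, and $|\beta|\le\kappa/t\le1$ for the others.

On $\mathcal G$ and outside the exceptional events, all data in the unit except the timer registers are polynomially bounded in $k$. Hence every selection is exact, and we may analyze a unit with exact selections. The parameter errors change the targets by at most $2^{-N}$ times a power of $k$, which is $o(1)$.

**Step 4: the error on $\mathcal G$.** Condition on the past at time $k_0$. Below, $C$ depends only on $h$, and each $o(1)$ is uniform on $\mathcal G$. For $k_0<l,l'\le k$, Taylor's formula and Gaussian moment bounds give

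$$\|(u_l)_i\|_8\le Ct^{d_i-1}\sqrt T,\qquad\|(u_l-u_{l'})_i\|_8\le Ct^{d_i-1}\sqrt{|l-l'|}.\tag{13}$$

They also give $\Delta_t^{-1}u_l=Dh_*(\theta)(x_l-z)+(0,v_l^{\rm lin})+O(T/t)$ in $L^2$. Since $\kappa T/t\to0$, (4) yields

$$z+K\Delta_t^{-1}u_l=x_l+K^{\rm lin}v_l^{\rm lin}+o(1)\quad\text{in }L^2.\tag{14}$$

*Suppose $\kappa\le\kappa_0$.* Each reading follows at least $T/2$ moves. By (13), Lemma 6 applies with $\tau=Ct^{d_i-1}$. The fine group therefore differs from its target in $L^2$ by at most

$$C(L+1)\kappa_0\big(\delta+(J\delta)^{-3}\big)+o(1).\tag{15}$$

By (12), (14) and Lemma 1(b), $z$ plus the target has mean square error $\rho^L(\Sigma_*(\theta_0))+o(1)$. Here $|\Sigma_*(\theta_0)|\le\kappa_0^2+o(1)$.

*Suppose $\kappa>\kappa_0$.* We claim that the mean square error is at most $CM$. If nothing has been published, then $2M\ge T/2$, and $\|x_k-z\|^2\le CT\le CM$. Otherwise the published block $j$ satisfies $(j+2)M\ge T/2$, so $T\le6jM$. By (13), Lemma 6 applies to the block sums with $\tau=Ct^{d_i-1}M^{3/2}$. Since $B\le\kappa^2$ and $\kappa^\eta\le M\le4\kappa$, each multiplier has error at most

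$$8\cdot2^{-M}\kappa^2+CM^2/\kappa^2\le C.$$

By (14), $z$ plus the target is, up to $o(1)$, an average of $x_l+K^{\rm lin}v_l^{\rm lin}$ over $M$ times within $3M$ of $k$. Its mean square error is at most $C(M+|K^{\rm lin}|^2/M)\le CM$. This proves the claim. Moreover, $|K^{\rm lin}|=|\Sigma_*|^{1/2}\le\rho(\Sigma_*)+1$, so (12) gives

$$M\le C\big(\rho(\Sigma_*(\theta_0))+\kappa(\theta_0)^\eta\big).$$

**Step 5: choice of constants.** As $k\to\infty$, the case $\kappa>\kappa_0$ contributes at most

$$C\int_{\{\kappa>\kappa_0/2\}}\big(\rho(\Sigma_*)+\kappa^\eta\big)\,d\theta.$$

The integrand is integrable, so we can choose $\kappa_0$ to make this less than $\epsilon/3$. Next choose $L$ so that $\rho^L\le\rho+\epsilon/3$ on matrices of norm at most $\kappa_0^2+1$. Finally choose $\delta$ small and then $J$ large, so that (15) adds less than $\epsilon/3$ to the mean square error. Summing the contributions proves Lemma 4. □

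### A.6 VERIFICATION OF THE EXAMPLES

Odd roots and the maps $y\mapsto|y|^s$, $0<s<1$, are globally Hölder continuous. Each of the three sensors therefore has a left inverse whose increments are at most $C(1+|y-y'|)$. This gives Assumption 1. The given coordinates satisfy Definition 1.

For the first sensor, $E$ has rank $2$ almost everywhere, so $\Sigma=\Sigma_*=0$.

The second sensor is not regular. Writing $y=(y^{(1)},y^{(2)})$, take $\hat a=(y^{(1)})^{1/5}$ and $\hat b=(y^{(2)}-\hat a^4)^{1/3}$. Since $|\hat a^4-a^4|\le|v|^{4/5}$, both errors are at most $C(1+|v|)$, and both tend to zero for fixed $v$ as $|a|,|b|\to\infty$. By dominated convergence, the MMSE tends to zero.

For the third sensor,

$$Dh^TDh=\begin{bmatrix}9a^4+4a^2&2a\\2a&2\end{bmatrix},\qquad Dh_*^TDh_*=\begin{bmatrix}9a^4+4a^2&0\\0&1\end{bmatrix}.$$

Thus $\Sigma=\operatorname{diag}(0,1/2)$ and $\Sigma_*=\operatorname{diag}(0,1)$, which give $\rho(\Sigma)=(\sqrt3-1)/2$ and $\rho(\Sigma_*)=(\sqrt5-1)/2$.
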